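# Deciding Losslessness of Variable Abstraction for Continuous-Time Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim, Jamroga, Penczek and Petrucci reduce timed multi-agent systems by removing variables, at the risk of making true properties unprovable. We ask whether one can decide that a given removal loses no property at all. As in their work, formulae have integer time bounds and refer to locations and the remaining variables, but not to clocks. We prove that the problem is coNEXPTIME-complete for TCTL and its universal fragment, and undecidable for TCTL\* and its universal fragment. The lower bounds hold already when one Boolean variable is removed from one agent. It follows that TCTL equivalence of timed automata is decidable, whereas TCTL\* equivalence is not.

## 1 Introduction

Removing variables is a convenient way to shrink a multi-agent system (MAS) before model checking. Jamroga and Kim [12] do this directly on the modular specification, and Kim, Jamroga, Penczek and Petrucci [13] extend the method to real time. Universal properties of the abstract system carry over to the concrete one. The converse can fail, so a negative verdict on the abstraction is in general inconclusive.

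Some removals, however, are *lossless*: every true property of the remaining part of the system stays true. Such an abstraction can replace the original for all future queries. Without time, this is easy to recognise. Preservation of ACTL and of ACTL\* both amount to simulation, equivalence for CTL and for CTL\* both amount to bisimilarity, and all four can be checked in time polynomial in the state space [5, Ch. 7].

In this paper, we settle the question for the timed logics of [13], whose intervals have integer bounds and whose propositions do not mention clocks.

- For TACTL and TCTL, losslessness is **coNEXPTIME-complete** (Theorem 8). Two clocks suffice for hardness. For TACTL, one clock that is never reset suffices.
- For TACTL\* and TCTL\*, losslessness is **undecidable** (Theorem 11). Here the number of clocks is not bounded.

Both lower bounds remove a single bit from a single agent. They exploit the fact that a nested path quantifier starts measuring time afresh. A deadline can therefore be visible from the initial state and invisible from the later ones.

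**Related Work.** Timed simulation is used in [13] as a sufficient condition for preserving universal formulae. Timed simulation and bisimilarity of timed automata are EXPTIME-complete [14]. Our results show that no decidable relation captures preservation of TACTL\* exactly. Nor does any relation decidable in exponential time capture preservation of TACTL, unless EXPTIME = NEXPTIME. We know of no earlier algorithm or tight bound for these logical preorders and equivalences.

Gaps between logical and behavioural equivalences are known for fair Kripke structures [4] and probabilistic automata [17]. Balaguer and Chatain [6] decide whether one timed automaton needs to read the clocks of another. Dépernet and Lefaucheux [8] prove coNEXPTIME-completeness of execution-time opacity, which compares two sets of total durations rather than all branching-time properties.

We borrow several ideas. Our retimings are the timed automorphisms of [7], and matching whole paths follows fair simulation [11]. The decision procedure combines regions [1] with the principle of closing an abstraction under the operators of a logic [16]. The tiling reduction adapts the idea of paths avoiding forbidden pairs [10].

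## 2 Reasoning about Variable Removal

### 2.1 Timed Agent Graphs and Their Models

We recall the setting of [13]. A *timed agent graph* $G$ has finitely many locations, clocks, and variables over finite domains. Each location has a clock constraint as its invariant. Each edge has a guard on variables, a clock constraint, an update of variables, and a set of clocks to reset. Clock constraints are conjunctions of comparisons $x\sim c$ and $x-y\sim c$ with $c\in\mathbb N$. A *TMAS graph* is a multiset of such graphs, and behaves as their synchronised product, the *combined graph*. Numbers are in binary unless stated otherwise, and guards and updates can be evaluated in polynomial time.

The *model* of $G$ has states $(l,\eta,v)$, where $\eta$ evaluates the variables and the clock valuation $v$ satisfies the invariant of $l$. It has the usual delay and action transitions, and one initial state, in which all clocks are zero.

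A *path* $\pi$ is an infinite alternation of delays $\delta_0,\delta_1,\ldots\ge0$ and actions, with $\sum_i\delta_i=\infty$. Its *positions* are the pairs $p=(i,\delta)$ with $0\le\delta\le\delta_i$, ordered lexicographically. We write $\mathrm{time}(p)=\sum_{j<i}\delta_j+\delta$, and $\pi^p$ for the suffix from $p$. Only finitely many positions share the same time. A model is *progressive* if a path starts in every state reachable by finitely many transitions.

### 2.2 Logics

State formulae $\varphi$ and path formulae $\psi$ of TCTL\* are given by

$$\varphi::=P\mid\neg\varphi\mid\varphi\vee\varphi\mid\mathsf A\psi\mid\mathsf E\psi,\qquad \psi::=\varphi\mid\neg\psi\mid\psi\vee\psi\mid\psi\,\mathsf U_I\,\psi,$$

where $P$ is an atomic proposition and $I$ is an interval with ends in $\mathbb N\cup\{\infty\}$. We have $\pi\models\psi_1\mathsf U_I\psi_2$ iff there is a position $q$ such that $\mathrm{time}(q)\in I$, $\pi^q\models\psi_2$, and $\pi^p\models\psi_1$ for all $p<q$. We put $\mathsf F_I\psi=\top\,\mathsf U_I\psi$ and $\psi_1\mathsf R_I\psi_2=\neg(\neg\psi_1\mathsf U_I\neg\psi_2)$, and omit $I=[0,\infty)$.

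In TCTL, every temporal operator directly follows a path quantifier. A formula is *universal* (*existential*) if its negation normal form, written with $\mathsf U$ and $\mathsf R$, uses only the quantifier $\mathsf A$ (only $\mathsf E$). TACTL and TACTL\* are the universal fragments of TCTL and TCTL\*.

### 2.3 Lossless Abstraction

Let $W$ be the set of variables to be removed. A *local domain* $d$ assigns to each location $l$ a set of evaluations of $W$ that includes all those reachable at $l$. The *abstraction* of $G$ replaces each edge leaving $l$ by one copy for every $\omega\in d(l)$. In that copy, $W$ starts with the value $\omega$, and its new value is discarded. This is the construction of [13] with full scope and no fresh variables. In a TMAS graph it is applied agent by agent.

We write $M$ and $M^\sharp$ for the concrete and the abstract model. The *observation* of a state consists of its location and the values of the variables outside $W$. Atomic propositions are the predicates on observations.

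**Definition (Losslessness).** The abstraction is *lossless* for a logic $\mathcal L$ if $M\models\varphi$ implies $M^\sharp\models\varphi$ for every state formula $\varphi\in\mathcal L$.

For TCTL and TCTL\*, this means that both models satisfy the same formulae.

The input of the losslessness problem is a TMAS graph and a set $W$. The local domain may be the exact one or the time-insensitive approximation of [13]. Both are computable in exponential time, and our lower bounds hold for every choice of $d$.

## 3 Simulation up to Retiming

We first develop a tool for showing that states cannot be told apart. Two models are compared inside their disjoint union.

A *retiming* is an increasing bijection $h:\mathbb R\to\mathbb R$ with $h(0)=0$ and $h(t+1)=h(t)+1$. For all reals $t,t'$ and integers $c$,

$$t'-t\sim c\iff h(t')-h(t)\sim c.\tag{1}$$

Any point of $(0,1)$ can be sent to any other by a piecewise linear retiming.

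**Definition (Alignment).** An *alignment* of paths $\pi,\pi'$ is a relation $Z$ between their positions such that:

1. every position of either path occurs in $Z$;
2. there is no *crossing*, that is, no $(p,p'),(q,q')\in Z$ with $p<q$ and $p'>q'$;
3. for some retiming $h$, all $(p,p')\in Z$ satisfy $\mathrm{time}(p')=h(\mathrm{time}(p))$.

By conditions 1 and 2, the first positions are related. A path formula *passes along* $Z$ if, for all $(p,p')\in Z$, its truth on $\pi^p$ implies its truth on $\pi'^{p'}$.

**Lemma 1.** *If $\psi_1$ and $\psi_2$ pass along $Z$, then so do $\psi_1\mathsf U_I\psi_2$ and $\psi_1\mathsf R_I\psi_2$.*

*Proof.* Let $(p,p')\in Z$, and let $q\ge p$ witness the until formula on $\pi^p$. If $q=p$, then $p'$ is a witness on $\pi'^{p'}$. Otherwise let $q'$ be the least position related to $q$. Then $q'\ge p'$, the formula $\psi_2$ holds at $q'$, and $\mathrm{time}(q')-\mathrm{time}(p')\in I$ by (1).

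Consider $r'$ with $p'\le r'<q'$. If $r'=p'$, it is related to $p$. Otherwise take any $r$ related to $r'$. Both $r<p$ and $r>q$ would give a crossing, and $r=q$ contradicts the choice of $q'$. In either case $r'$ is related to a position in $[p,q)$, so $\psi_1$ holds at $r'$.

For release, apply the same argument to $Z^{-1}$, $\neg\psi_1$ and $\neg\psi_2$. ∎

**Definition (Retiming simulation).** A relation $\mathcal S$ on states is a *retiming simulation* if, for all $(s,s')\in\mathcal S$:

1. $s$ and $s'$ have the same observation;
2. every path from $s$ can be aligned with a path from $s'$ so that the states at related positions are in $\mathcal S$.

**Lemma 2.** *Let $\mathcal S$ be a retiming simulation and $(s,s')\in\mathcal S$. Every existential TCTL\* formula true in $s$ is true in $s'$. If $\mathcal S$ is symmetric, then $s$ and $s'$ satisfy the same TCTL\* formulae.*

*Proof.* Use induction on state formulae. For $\mathsf E\psi$, write $\psi$ using $\wedge,\vee,\mathsf U,\mathsf R$ over state formulae, align a witness from $s$ with a path from $s'$, and apply Lemma 1. In the symmetric case the induction hypothesis is an equivalence, so it also covers negation and $\mathsf A=\neg\mathsf E\neg$. ∎

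## 4 Losslessness for TACTL and TCTL

### 4.1 Decision Procedure

This subsection applies to any two graphs whose observations are determined by locations and evaluations. Let $C$ be their largest clock constant. Two states of the same model are in the same *region* if they have the same location and evaluation, and their clock valuations

- (a) satisfy the same clock constraints with constants at most $C$, and
- (b) agree on the order of the fractional parts of all clocks, and on which of these are zero.

A graph with $n$ clocks and $D$ pairs $(l,\eta)$ has at most $D(4C+3)^{n^2}(n+1)^n$ regions. Let $N$ be the total number of regions of the two models. We need the following form of the classical region property.

**Lemma 3.** *If $s,s'$ are in the same region, there is a retiming $h$ with the following property. Applying $h$ to the action times of any path from $s$ gives a path from $s'$, and corresponding positions are in the same region.*

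*Proof.* Let $v,v'$ be the valuations of $s,s'$. By (b), some retiming satisfies $h(-v(x))\equiv-v'(x)\pmod 1$ for all clocks $x$. By (a), this congruence is an equality when $v(x)\le C$.

At a position with time $t$, clock $x$ has value $t-r_x$, where $r_x$ is the time of its last reset, or $-v(x)$ if there was none. After retiming, its value is $h(t)-r'_x$ with $r'_x\equiv h(r_x)\pmod1$. As $h$ preserves the cyclic order modulo 1, condition (b) holds at this position.

Moreover, $r'_x=h(r_x)$ unless $x$ has not been reset and $v(x),v'(x)>C$. Constraints without such an exceptional clock are preserved by (1). An exceptional $x$ exceeds $C$ on both sides. So does $x-y$ if $y$ has been reset, and otherwise $x-y$ keeps its initial value on each side. Thus (a) holds too, and all guards and invariants are respected. ∎

By Lemma 2, every state formula defines a union of regions. Next, we bound the intervals that formulae need. Call an interval *short* if its left end is at most 1 and its right end is $\infty$ or at most $N+2$.

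**Lemma 4.** *On the two models, every TCTL formula is equivalent to one with short intervals only. Existential formulae remain existential.*

*Proof.* It suffices to treat $\mathsf{EU}$ and $\mathsf{ER}$. If the left end of $I$ is at least 2, cutting and joining paths at time 1 gives

$$\mathsf E(\varphi\,\mathsf U_I\chi)\equiv\mathsf E\big(\varphi\,\mathsf U_{[1,1]}\,\mathsf E(\varphi\,\mathsf U_{I-1}\chi)\big),$$
$$\mathsf E(\varphi\,\mathsf R_I\chi)\equiv\mathsf{EF}_{[0,1]}\varphi\ \vee\ \mathsf{EF}_{[1,1]}\mathsf E(\varphi\,\mathsf R_{I-1}\chi).$$

A bounded until is also a disjunction of untils over single points and open unit intervals. This leaves only $\mathsf E(\varphi\,\mathsf R_I\chi)$ where $I$ has left end at most 1 and a finite right end $b>N+2$. We claim that $I$ can be replaced by $I_0=I\cap[0,N+2]$.

One implication is immediate. For the other, let $\pi\models\varphi\,\mathsf R_{I_0}\chi$. If $\varphi$ holds at some position with time at most $N+2$, then $\pi\models\varphi\,\mathsf R_I\chi$. Otherwise $\chi$ holds at all positions with time in $I\cap[0,k]$, for $k=N+2$.

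Choose one position at each of the times $2,\ldots,N+2$. Two of them, $p<q$, share a region. By Lemma 3, we can replace $\pi^q$ by a retimed copy of $\pi^p$. On the new path, $\chi$ holds throughout $I\cap[0,k+1]$. Repeating this until $k=b$ proves the claim. ∎

**Theorem 5.** *Whether some TACTL formula is true in the first model and false in the second can be decided nondeterministically in time polynomial in $N$ and the size of the graphs. The same holds for TCTL.*

*Proof.* We use the labelling procedure of [1]. Given unions of regions $A,B$ and a short interval $I$, it computes $\mathsf E(A\,\mathsf U_IB)$ and $\mathsf E(A\,\mathsf R_IB)$ in time polynomial in $N$ and the size of the graphs. It adds a clock for the elapsed time and searches the resulting region graph. For our paths, the walk it finds must take infinitely many actions and move the new clock across infinitely many integers.

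For TACTL, we look for an existential formula that is true in the second initial state and false in the first. Maintain a list of sets of regions, initially one set for each observation. Write $r\preceq r'$ if every listed set containing $r$ contains $r'$. The sets obtainable from the list by unions and intersections are exactly the $\preceq$-upward closed sets.

Repeat the following at most $N^2$ times:

1. Guess upward closed sets $A,B$ and a short interval $I$.
2. Append either $\mathsf E(A\,\mathsf U_IB)$ or $\mathsf E(A\,\mathsf R_IB)$ to the list.

Accept if some listed set contains the second initial state but not the first.

Every listed set is definable by an existential formula, so acceptance is correct. Conversely, as long as some choice yields a set that is not upward closed, appending it strictly shrinks $\preceq$. After at most $N^2$ such steps, the upward closed sets are closed under both operators. By Lemma 4, they then include every existentially definable set. If one of these separates the initial states as required, so does a listed set.

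For TCTL, append the complement of each new set as well. ∎

### 4.2 Hardness

An instance of *square tiling* consists of a set $T$ of tiles, relations $\mathit{Hor},\mathit{Ver}\subseteq T^2$, a tile $t_0$, and a number $m\ge2$. Number the cells of the $m\times m$ grid row by row, starting from 0. For $i<j$, the placements $(i,t)$ and $(j,t')$ *clash* if

- $i=j-1$, $m\nmid j$ and $(t,t')\notin\mathit{Hor}$, or
- $i=j-m$ and $(t,t')\notin\mathit{Ver}$.

A *solution* assigns a tile to each cell, with $t_0$ in cell 0 and no clash. Solvability is NEXPTIME-complete for binary $m$ and NP-complete for unary $m$ [9, 15]. We add to $T$ a tile that occurs in neither relation, which does not affect solvability.

Our agent has clocks $x,y$ and variables $\mathit{cell},\mathit{tile},w$, with initial values $0,t_0,0$. Its locations are $\mathit{start}$ (initial), $\mathit{walk}$, $\mathit{done}$ and $\mathit{end}$. The first three have the invariant $x<1\wedge y<1$. The edges are listed below, with $t\in T$ and $e\in\{1,m\}$.

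| Name | Edge | Guard | Effect |
|---|---|---|---|
| begin | start → walk | | reset $y$ |
| forward | walk → walk | $\mathit{cell}<m^2-1$ | $\mathit{cell}:=\mathit{cell}+1$, $\mathit{tile}:=t$ |
| backward | walk → walk | $\mathit{cell}\ge e$, and $(\mathit{cell}-e,t)$ clashes with $(\mathit{cell},\mathit{tile})$ | $\mathit{cell}:=\mathit{cell}-e$, $\mathit{tile}:=t$, $w:=1$ |
| finish | walk → done | $\mathit{cell}=m^2-1$ | |
| extend | walk → done | $\mathit{cell}=m^2-1\wedge w=1$ | reset $x$ |
| exit | done → end | | |
| stay | end → end | | |

Thus the agent may extend its deadline only after exhibiting a clash.

Let $W=\{w\}$. All locations are reachable. Thanks to the extra tile, both values of $w$ are reachable at $\mathit{walk}$ and $\mathit{done}$. Hence, for every local domain, the abstraction simply deletes the tests and assignments of $w$. Both models are progressive, since $\mathit{end}$ can always be reached without delay.

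**Lemma 6.** *If the instance has a solution, the abstraction is not lossless for TACTL.*

*Proof.* Fix a solution. Let the predicate $\mathit{off}$ say that $\mathit{tile}$ differs from the solution's tile at $\mathit{cell}$, and consider

$$\mathsf{AF}_{[0,1)}(\mathit{end}\vee\mathit{off}).$$

This formula holds in $M$. A backward edge can only be taken before time 1, and $\mathit{off}$ holds at its source or its target. A path without backward edges never resets $x$, so it enters $\mathit{end}$ before time 1.

The formula fails in $M^\sharp$. Leave $\mathit{start}$ at time $1/2$, follow the solution without delay, take *extend*, and remain in $\mathit{done}$ until time $5/4$. ∎

**Lemma 7.** *If the instance has no solution, the abstraction is lossless for TCTL.*

*Proof.* We consider reachable states only.

*Step 1: states outside start.* Let $\mathcal S$ relate any two such states, of either model, that have the same observation. We show that this symmetric relation is a retiming simulation.

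Let $(s,s')\in\mathcal S$ and let $\pi$ be a path from $s$. If the location is $\mathit{end}$, copy $\pi$. Otherwise $\pi$ enters $\mathit{end}$ at some time $\tau<1$, because $y$ is not reset again. Choose a retiming with $h(\tau)<1-\max(x,y)$, where the clocks are evaluated in $s'$. From $s'$, take the edges of $\pi$ at the retimed instants, using *finish* in place of *extend*. None of these edges tests $w$, and the invariants hold by the choice of $h$. Corresponding positions have the same observation.

By Lemma 2, $\mathcal S$-related states satisfy the same formulae.

*Step 2: states at start.* For $\xi\in[0,1)$, let $s_\xi$ and $s^\sharp_\xi$ be the concrete and abstract states at $\mathit{start}$ with $x=y=\xi$. We prove by induction on TCTL formulae that they agree, simultaneously for all $\xi$. The only nontrivial case is $\mathsf E\psi$ with $\psi=\varphi_1\mathsf U_I\varphi_2$ or $\psi=\varphi_1\mathsf R_I\varphi_2$.

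By Step 1 and the induction hypothesis, states with the same observation agree on $\varphi_1$ and $\varphi_2$, provided that at $\mathit{start}$ they also have equal clocks. Thus deleting $w$ from a concrete witness gives an abstract witness.

Conversely, let $\pi\models\psi$ start in $s^\sharp_\xi$. If $\pi$ leaves $\mathit{start}$ at time 0, do the same from $s_\xi$, continue as in Step 1, and apply Lemma 1.

Otherwise, all positions of $\pi$ at $\mathit{walk}$ have times in $(0,1)$. The path visits every cell, and the first visits occur in increasing order. Let $t_j$ be the tile at the first visit to cell $j$. These tiles do not form a solution, so $(i,t_i)$ and $(j,t_j)$ clash for some $i<j$. Immediately after the first arrival at cell $j$, insert the following loop, without delays:

$$(j,t_j)\to(i,t_i)\to(i+1,t_{i+1})\to\cdots\to(j,t_j).$$

The loop sets $w$ to 1 before the agent leaves $\mathit{walk}$. The result is therefore a concrete path $\pi'$ from $s_\xi$.

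The positions of $\pi'$ are those of $\pi$, with unchanged times, clocks and observations, together with finitely many new ones. Each new position has an earlier old *twin*, namely the first visit to the same cell. Twins have the same observation. Their times both lie in $(0,1)$, so either both are in $I$ or neither is.

- Suppose $\psi$ is an until formula with witness $q$. If $q$ precedes the new positions, it remains a witness. Otherwise all twins precede $q$ and satisfy $\varphi_1$. Then so do the new positions, and $q$ again remains a witness.
- Suppose $\psi$ is a release formula. Its requirement still holds at the old positions. If a new position has time in $I$, so does its twin. Either $\varphi_2$ holds at the twin, and hence at the new position, or $\varphi_1$ holds before the twin.

Thus $\pi'\models\psi$. Taking $\xi=0$ completes the proof. ∎

**Theorem 8.** *Losslessness for TACTL and losslessness for TCTL are coNEXPTIME-complete. Moreover:*

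1. *Hardness holds for a single agent with two clocks, clock constants at most 1, one removed Boolean variable, and progressive concrete and abstract models.*
2. *For TACTL, item 1 also holds with one clock that is never reset.*
3. *For single agents with at most two clocks and three variables, and with constants and ranges in unary, both problems are coNP-complete.*

*Proof.* The combined concrete and abstract graphs are computable in exponential time, and $N$ is exponential. Under the restrictions of item 3, both bounds are polynomial. Theorem 5 therefore gives the upper bounds. Lemmas 6 and 7 give the lower bounds in items 1 and 3.

For item 2, change the agent as follows:

- Delete the clock $y$ and the edge *extend*, and guard *begin* by $x>0$.
- Relax the invariant of $\mathit{done}$ to $x\le1$.
- Replace *exit* by two copies, guarded by $x<1$ and by $w=1$, respectively.
- Add an unguarded edge from $\mathit{done}$ to a new location $\mathit{fail}$ with a self-loop. This keeps the models progressive.

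If there is a solution, consider $\neg\mathsf E\big((\neg\mathit{end}\wedge\neg\mathit{off})\,\mathsf U_{[1,1]}\,\mathit{end}\big)$. This TACTL formula fails in $M^\sharp$, by following the solution and exiting at time 1. It holds in $M$, where entering $\mathit{end}$ at time 1 requires an earlier backward edge.

Suppose there is no solution. Relate a reachable abstract state $s$ to a reachable concrete state $s'$ if they have the same observation, are not at $\mathit{start}$, and one of the following holds:

- (i) their location is $\mathit{end}$ or $\mathit{fail}$;
- (ii) $x=1$ in both, and $w=1$ in $s'$;
- (iii) $x<1$ in $s'$.

In cases (i) and (ii), paths can be copied unchanged. In the remaining case, $x>0$ in $s$, so every path from $s$ enters $\mathit{end}$ or $\mathit{fail}$ in less than one time unit. It can thus be compressed as in Step 1 of Lemma 7. Hence this relation is a retiming simulation.

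The abstract-to-concrete half of Step 2 now applies to existential formulae. It only needs $\varphi_1,\varphi_2$ to pass from positions of $\pi$ to their counterparts in $\pi'$, and from twins in $\pi$ to new positions. Outside $\mathit{start}$, all these pairs are in the relation. At $\mathit{start}$, the induction hypothesis applies. So every existential TCTL formula true in $M^\sharp$ is true in $M$. ∎

## 5 Losslessness for TACTL\* and TCTL\*

We reduce from universality of timed automata. It is undecidable whether a timed automaton $\mathcal B$, without invariants or silent transitions, accepts all finite words $(\sigma_1,t_1)\ldots(\sigma_n,t_n)$ with $0<t_1<\dots<t_n$. This is the finite-word version of the result of Alur and Dill [2]; see also [3]. Acceptance depends only on the letters and on how the differences $t_j-t_i$, with $t_0=0$, compare with integers.

The difficulty is that TCTL\* is a branching logic. Even a universal automaton may commit to choices that a nested quantifier would detect. We therefore make the effect of acceptance invisible from all intermediate states.

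### 5.1 Construction

Let $\mathcal B$ have alphabet $\Sigma\ne\emptyset$, states $Q$, initial state $q_0$, accepting states $F$ and clocks $Y$. We may assume $q_0\in F$, since otherwise the empty word is rejected. We add a rejecting sink, entered from every state on every letter by an unguarded transition.

The agent has a single Boolean variable $w$, initially 1. Its clocks are those of $Y$, a clock $c_q$ for each $q\in Q$, and $u,a,b$. Its locations are:

- $\mathit{start}$ (initial), with invariant $a<1$;
- $\mathit{idle}$, with invariant $a\le1\wedge b\le1$;
- each $\sigma\in\Sigma$, with invariant $u\le0$;
- $\mathit{last}$, with invariant $a<1\wedge b<1$;
- $\mathit{end}$, with no invariant.

| Edge | Guard | Effect |
|---|---|---|
| start → idle | $a>0$ | reset $Y\cup\{u,b,c_{q_0}\}$ |
| idle → idle | $a=1$ | reset $a$ |
| idle → idle | $b=1$ | reset $b$ |
| idle → $\sigma$, for each transition $(q,\sigma,\gamma,X,q')$ of $\mathcal B$ | $u>0\wedge c_q-u=0\wedge\gamma$ | reset $X\cup\{u,c_{q'}\}$; set $w$ to 1 if $q'\in F$, else to 0 |
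| $\sigma$ → idle | | |
| idle → last | | reset $a$ |
| idle → last | | reset $b$ |
| idle → last | $w=1$ | reset $a$ and $b$ |
| last → end, end → end | | |

Let $W=\{w\}$. All locations are reachable, and both values of $w$ are reachable at $\mathit{idle}$. So, for every local domain, the abstraction again deletes the tests and assignments of $w$. Both models are progressive: the agent can always proceed to $\mathit{idle}$ or $\mathit{end}$ and take self-loops there forever.

Call a reachable state *running* if it is at $\mathit{idle}$ or at a letter. By induction on transitions, running states have the following properties.

- Exactly one $q$ satisfies $c_q=u$. It is the current state of the simulated run of $\mathcal B$. In $M$, we have $w=1$ iff $q\in F$.
- If $t$ is the total elapsed time and $\mathit{start}$ was left at time $\tau\in(0,1)$, then $a\equiv t$ and $b\equiv t-\tau\pmod1$. In particular, at least one of $a,b$ lies in $(0,1)$.

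Thus $a$ and $b$ mark two disjoint periodic sets of instants. Without acceptance, the stay in $\mathit{last}$ cannot cross instants from both sets.

### 5.2 Correctness

**Lemma 9.** *If $\mathcal B$ is not universal, the abstraction is not lossless for TACTL\*.*

*Proof.* Let $(\sigma_1,t_1)\ldots(\sigma_n,t_n)$ be rejected, and take an integer $K>t_n+1$. There is an abstract path that leaves $\mathit{start}$ at time $1/2$, reads $\sigma_i$ at time $1/2+t_i$, and stays in $\mathit{last}$ from $K-1/8$ to $K+5/8$. Let $l_0,\ldots,l_r$ be its sequence of locations, with consecutive repetitions merged. Let $\tau_i$ be the time at which it enters $l_i$, so $\tau_0=0$.

Define path formulae

$$\theta_r=\mathit{end},\qquad\theta_i=l_i\wedge(l_i\,\mathsf U\,\theta_{i+1}),\qquad\varepsilon_i=\theta_{i-1}\wedge\mathsf F_{[0,0]}\theta_i.$$

By downward induction, $\theta_i$ holds exactly when the remaining location sequence is $l_i,\ldots,l_r$. On a path satisfying $\theta_0$, the formula $\varepsilon_i$ therefore holds just before the $i$-th change of location, and at no other time.

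Let $J(t)=[t,t]$ for integer $t$, and $J(t)=(\lfloor t\rfloor,\lceil t\rceil)$ otherwise. The abstract path satisfies

$$\psi=\theta_0\ \wedge\bigwedge_{1\le j\le r}\mathsf F_{J(\tau_j)}\varepsilon_j\ \wedge\bigwedge_{1\le i<j\le r}\mathsf F\big(\varepsilon_i\wedge\mathsf F_{J(\tau_j-\tau_i)}\varepsilon_j\big).$$

Suppose that an initial concrete path satisfies $\psi$. It has the same location sequence, and its entry times satisfy $\tau'_j-\tau'_i\in J(\tau_j-\tau_i)$ for all $i<j$. The word it reads is thus rejected. Hence $w=0$ on entering $\mathit{last}$, and one of $a,b$ is not reset there.

However, both $K$ and $\tau'_1+K$ lie strictly between $\tau'_{r-1}$ and $\tau'_r$. At one of these times, the clock that was not reset has a positive integer value. This violates the invariant of $\mathit{last}$.

Therefore the TACTL\* formula $\mathsf A\neg\psi$ holds in $M$ and fails in $M^\sharp$. ∎

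**Lemma 10.** *If $\mathcal B$ is universal, the abstraction is lossless for TCTL\*.*

*Proof.* Let $\mathcal S$ relate reachable states of either model that have the same location, subject to two conditions. At $\mathit{start}$, their clocks must be equal. At $\mathit{idle}$, $u=0$ must hold in both or in neither. This relation is symmetric and relates the initial states. By Lemma 2, it suffices to show that it is a retiming simulation.

Let $(s,s')\in\mathcal S$, and let $\pi$ be a path from $s$ that changes location at times $\tau_1,\tau_2,\ldots$. We will find a retiming $h$ and a path from $s'$ that makes the same changes at times $h(\tau_i)$, with $h$ the identity if $s$ is at $\mathit{start}$.

This is enough. Group the positions of each path by their time and the number of preceding location changes. The groups are finite, and $h$ matches the groups of the two paths in order. Relating the positions of matched groups without crossings gives an alignment. Related states are in $\mathcal S$, because $\mathit{idle}$ is always entered with $u=0$ and $h$ preserves whether a delay is zero.

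*Case 1: $s$ is at end or last.* At $\mathit{end}$, copy $\pi$. At $\mathit{last}$, we have $\tau_1<1$. Choose $h$ with $h(\tau_1)<1-\max(a,b)$, where the clocks are evaluated in $s'$, and retime $\pi$.

*Case 2: $s$ is running.* From $s'$, read the letters of $\pi$ at the retimed instants, using transitions into the sink. While running, reset $a$ and $b$ whenever they reach 1. For any $h$, the guards $u>0$ hold, since $h$ is strictly increasing and $s,s'$ agree on $u=0$. If $\pi$ never enters $\mathit{last}$, take $h$ to be the identity.

Otherwise $\pi$ stays in $\mathit{last}$ during an interval $[t,t']$ with $t'<t+1$. Pick a non-integer $z\in(t',t+1)$. Pick also one of the clocks $a,b$ whose value $\rho$ in $s'$ lies in $(0,1)$. Choose $h$ that sends the fractional part of $z$ to $1-\rho$. Then $h(z)+\rho$ is an integer, so the chosen clock takes integer values only at times in $h(z)+\mathbb Z$. Since $z-1<t\le t'<z$, we have

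$$h(z)-1<h(t)\le h(t')<h(z).$$

Enter $\mathit{last}$ at time $h(t)$ by the edge that resets only the other clock. The chosen clock stays in $(0,1)$ until time $h(t')$. The other one stays below 1 because $h(t')-h(t)<1$. Move to $\mathit{end}$ at time $h(t')$ and loop there.

*Case 3: $s$ is at start.* If $s,s'$ belong to the same model, they are equal. If $s$ is concrete and $s'$ abstract, delete $w$ from $\pi$.

Finally, let $s$ be abstract and $s'$ concrete. If $\pi$ never enters $\mathit{last}$, read its letters through the sink as above. Otherwise its letters form a finite timed word, with time measured from the exit from $\mathit{start}$. By the guards $u>0$, the time stamps are positive and strictly increasing. Follow an accepting run of $\mathcal B$ on this word. Then $w=1$, so we can reset both clocks on entering $\mathit{last}$ and stay there as long as $\pi$ does. ∎

Lemmas 9 and 10 give the second main result.

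**Theorem 11.** *Losslessness for TACTL\* and losslessness for TCTL\* are undecidable. This holds for a single agent whose only variable is the removed Boolean one, with progressive concrete and abstract models.*

Our results also apply to ordinary timed automata, that is, graphs without variables whose observations are labels of locations.

**Corollary 12.** *For timed automata with labelled locations, TCTL equivalence is in coNEXPTIME, and it is coNP-complete for two clocks and unary constants. With an unbounded number of clocks, TCTL\* equivalence is undecidable.*

*Proof.* The upper bounds follow from Theorem 5. For the lower bounds, take the concrete and abstract graphs of Section 4.2, with $m$ in unary, and those of Section 5.1. Store the values of the variables in the locations, and label each location with its observation. The increase in size is polynomial. ∎

## 6 Conclusions

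We have determined how hard it is to recognise that a variable removal loses nothing. Without time, the test is the same for CTL and CTL\*. In continuous time, it is coNEXPTIME-complete for TCTL and undecidable for TCTL\*, and likewise for their universal fragments. One removed bit is enough for both lower bounds.

The lower-bound proofs depend on formulae having integer bounds and no access to clocks. They do not cover rational bounds, or clock constraints used as atomic propositions. We also leave open the complexity of TCTL losslessness with one clock, and the least number of clocks for which TCTL\* losslessness is undecidable.
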